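# Products, Precision, and Stability in Evaluating Polynomials of Nonnormal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed-precision Paterson–Stockmeyer method lowers the precision of some matrix products. We ask which products need a *higher* precision when the matrix is far from normal. We consider all schemes built from matrix products and linear combinations with scalars independent of the matrix, and we measure the worst-case first-order error in the standard model of floating-point arithmetic. For degree $m$ and $\|X\|\ge1$, Horner's method has error $O(u\|X\|\mu^2)$, where $\mu=\max_{i\le m}\|X^i\|$, and every forward stable scheme must meet this bound. We prove that for every polynomial of degree $m\ge4$ the least number of products with which it can be met in fixed precision is exactly $m-2$. More generally, an error $O(u\|X\|^t\mu^2)$ requires at least $m/t-2$ products. A scheme with $k$ products has, on explicit matrices, a relative error that grows at least like a power of the condition number, with an exponent tending to $2$ as $m/k$ grows. We then give mixed-precision algorithms that recover Horner's bound. For a generic polynomial, order $m/k$ of the $k$ products must be done in extended precision, and this order is attained for $k$ between a constant multiple of $\sqrt m$ and $m/\log m$.

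**Key words.** Paterson–Stockmeyer method, Horner's method, mixed-precision algorithm, forward stability, nonnormal matrix, lower bound

**MSC codes.** 65F60, 65G50, 68Q17

## 1. Introduction

Algorithms for matrix functions commonly evaluate a polynomial $p(X)=\sum_{i=0}^m b_iX^i$, $b_m\neq0$, at an $n\times n$ matrix $X$ by the Paterson–Stockmeyer (PS) method [17]. Given an integer $1\le s\le m$, put $r=\lfloor m/s\rfloor$ and $B_i=\sum_{j=0}^{s-1}b_{si+j}X^j$, with $b_l=0$ for $l>m$. The method computes

$$
\begin{aligned}
X_1&=X, & X_j&=X_{j-1}X,\quad j=2:s, & Y&=X_s,\\
\varphi_r&=B_r, & \varphi_{i-1}&=B_{i-1}+\varphi_iY,\quad i=r:-1:1, & p(X)&=\varphi_0 .
\end{aligned}
\tag{1.1}
$$

It takes at most $s-1+r$ products, or about $2\sqrt m$ for the best $s$ [4]. For $s=1$ it is Horner's method.

Still cheaper schemes are known [3], [17], [18]. Recent work selects stable ones among them by testing how accurately their rounded scalars reproduce the $b_i$ [2]; see also [10]. The standard error bound [8, Thm. 4.5] is the same for Horner's method and the PS method, so it suggests that the saving in products costs no accuracy. That bound involves the powers of $|X|$, however, and for nonnormal $X$ these can be far larger than the powers of $X$. Rounding errors in powers of nonnormal matrices are a long-standing concern [9], [15]. Algorithms that choose their scaling from the quantities $\|X^d\|^{1/d}$ admit such matrices [1], [5], and Al-Mohy and Higham [1] added a safeguard against the resulting errors.

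X. Liu [13] developed a mixed-precision PS method, in which the products $\varphi_iY$ are formed in low precisions when the $b_i$ decay. The analysis assumes that $Y$ and the $B_i$ have been computed accurately. For matrices of large norm, [13, sect. 3] reports good behaviour in practice and notes the absence of a guarantee.

In this work we ask the opposite question to that of [13]: how many products must be formed in *more* than the working precision for a fast scheme to be as stable as Horner's method? We allow any scheme made of products and linear combinations whose scalars do not depend on $X$. Errors are worst-case and first-order in the standard model, and constants may depend on the scheme and on $n$. Let

$$\mu=\mu(X)=\max_{0\le i\le m}\|X^i\| .$$

For $\|X\|\ge 1$, Horner's method has error $O(u\|X\|\mu^2)$, and forward stability implies the same bound. Our results are as follows.

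1. If no product uses extra precision, this bound requires exactly $m-2$ products, for every polynomial of degree $m\ge4$. The weaker bound $O(u\|X\|^t\mu^2)$ requires at least $m/t-2$, which the PS method with $s=t$ exceeds by at most $t+1$ (Theorem 3.1 and Corollary 3.3).
2. If a scheme has $k$ products and $m>(2q-2)(k+2)$, with $q\ge2$, then its relative error is at least a constant times $\kappa^{2-2/(q+1)}u$ on a family of matrices whose condition number $\kappa$ tends to infinity (Corollary 3.4).
3. An explicit choice of precisions gives the PS method Horner's bound (Theorem 5.1). For a generic polynomial, a scheme with $k$ products needs more than $m/(90k+60)-1/2$ of them in extended precision to meet that bound. This is sharp up to a constant factor for $k$ between a constant multiple of $\sqrt m$ and $m/\log m$ (Proposition 5.2 and Theorem 5.3).

The classical lower bound of about $\sqrt m$ products [17] counts parameters and applies to generic polynomials. The bounds in items 1 and 2 apply to each polynomial, including $x^m$ and the Taylor approximants of the exponential.

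The idea that stability can force additional multiplications is due to Miller [14], who treated matrix multiplication. M. Liu [12] has recently studied the precision required by each product of a scalar circuit, mainly for approximate bilinear algorithms. We know of no earlier lower bound of this kind for polynomials of matrices. Our proofs use first-order sensitivities in the manner of Linnainmaa [11], and a rank argument in the spirit of Nisan's for noncommutative computation [16].

Section 2 contains the error analysis and Section 3 the lower bound on the number of products. Section 4 specializes to Taylor approximants of the exponential. Section 5 treats mixed precision, and Section 6 concludes. The proof of Theorem 5.3 is in Appendix A.

We write $\|\cdot\|$ for the $1$-norm, $u$ for the unit roundoff of the working precision, and $\beta=\sum_l|b_l|$. Absolute values and inequalities between matrices are entrywise, and $a:b$ denotes the integers from $a$ to $b$. The relation $f\asymp g$ means that $f/g$ stays between two positive constants.

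## 2. Rounding error analysis and evaluation schemes

A *scheme* with $k$ products computes

$$Z_j=F_jG_j,\qquad j=1:k,$$

where $F_j$ and $G_j$ are prescribed linear combinations of $I,X,Z_1,\dots,Z_{j-1}$. It returns a prescribed linear combination of $I,X,Z_1,\dots,Z_k$. The scalars are real or complex and do not depend on $X$ or $n$. We identify each of these matrices with a polynomial in $x$, and say that the scheme evaluates $p$ if its output is the polynomial $p$. Products may be repeated and factors may be identically zero, so corrections based on residuals are allowed.

We work in the standard model [7, sect. 2.2], in which each scalar operation has an arbitrary relative error of modulus at most the unit roundoff. Matrix products are formed conventionally. Linear combinations are taken to be exact, which only strengthens the lower bounds. Remark 2.4 deals with them in the upper bounds.

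For $S(x,y)=\sum c_{il}x^iy^l$ write

$$S(X;E)=\sum c_{il}X^iEX^l .$$

Thus $x$ and $y$ stand for multiplication by $X$ on the left and on the right. For example, the Fréchet derivative of $p$ is $L_p(X,E)=\Delta p(X;E)$, where

$$\Delta p=\frac{p(x)-p(y)}{x-y}=\sum_{i+l\le m-1}b_{i+l+1}x^iy^l .$$

Errors $\varepsilon_j$ in the products propagate, to first order, by

$$\delta 1=\delta x=0,\qquad \delta Z_j=\delta F_j\,G_j(y)+F_j(x)\,\delta G_j+\varepsilon_j, \tag{2.1}$$

with $\delta$ applied term by term to the prescribed linear combinations. Solving this recurrence gives $\delta p=\sum_jS_j(x,y)\varepsilon_j$. We call the polynomial $S_j$ the *sensitivity* of product $j$, and define

$$\operatorname{err}_j(X)=\max\bigl\{\|S_j(X;E)\| : |E|\le|F_j(X)|\,|G_j(X)|\bigr\},\qquad \operatorname{err}(X)=\sum_{j=1}^k\operatorname{err}_j(X).$$

Suppose that product $j$, including the rounding of its operands, uses unit roundoff $u_j$. Then, to first order in the $u_j$, the computed result $\widehat p$ satisfies

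$$\max_j u_j\operatorname{err}_j(X)\ \le\ \sup\|\widehat p-p(X)\|\ \le\ (n+2)\sum_ju_j\operatorname{err}_j(X), \tag{2.2}$$

where the supremum is over the errors permitted by the model. The upper bound follows from [7, sect. 3.5]. For the lower bound, errors in the scalar multiplications of product $j$ alone can produce any $E$ with $|E|\le u_j|F_j||G_j|$. Here $E$ and the rounding errors range over the field of the data.

**Definition 2.1.** Let $t$ be a positive integer. A scheme is *$t$-stable* if for each $n$ there is a constant $C$ such that

$$\operatorname{err}(X)\le C\,\|X\|^t\mu(X)^2\qquad\text{whenever }\|X\|\ge1. \tag{2.3}$$

The relative condition number of $p$ at $X$ is $\kappa=\|X\|\|L_p(X)\|/\|p(X)\|$ [8, sect. 3.1]. Forward stability asks for a relative error $O((1+\kappa)u)$, that is, for

$$\operatorname{err}(X)\le C\bigl(\|p(X)\|+\|X\|\|L_p(X)\|\bigr).$$

Since $\|p(X)\|\le\beta\mu$ and $\|L_p(X)\|\le m\beta\mu^2$, a forward stable scheme is $1$-stable. We do not claim the converse, although the two bounds have the same order for the matrices in Lemma 2.5(c) below.

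For the PS method, define

$$\beta_i=\sum_{l\ge si}|b_l|,\qquad \beta_*=\sum_{i=1}^r\beta_i,\qquad \eta=\max_{0\le j<s}\|X^j\|.$$

**Theorem 2.2.** *In (1.1), each product $X_{j-1}X$ contributes at most $(\beta+\beta_*\eta)\|X\|\mu^2$ to $\operatorname{err}(X)$, and the product $\varphi_iY$ contributes at most $\beta_i\eta\|X\|\mu^2$. Hence*

$$\operatorname{err}(X)\le s(\beta+\beta_*\eta)\,\|X\|\mu^2. \tag{2.4}$$

*In particular, the PS method is $s$-stable and satisfies $\operatorname{err}(X)=O(\|X\|\mu^3)$, and Horner's method is $1$-stable.*

*Proof.* An error $E$ in $X_j$ becomes $EX^{l-j}$ in $X_l$ for $l\ge j$. The sensitivity of the product $X_{j-1}X$ is therefore

$$\sum_{l:\ (l\bmod s)\ge j}b_l\,y^{l-j}+\sum_{i=1}^r\varphi_i(x)\,y^{si-j}. \tag{2.5}$$

As $\|\varphi_i\|\le\beta_i\mu$, this acts as an operator of norm at most $\beta\mu+\beta_*\mu^2$. It is applied to a matrix of norm at most $\eta\|X\|$, and $\eta\le\mu$, which gives the first bound.

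The product $\varphi_iY$ has sensitivity $y^{s(i-1)}$, and $\|\varphi_i\|\|Y\|\le\beta_i\mu\cdot\eta\|X\|$. This gives the second bound. The remaining claims follow by summing and using $\eta\le\mu$ and, for $\|X\|\ge1$, $\eta\le\|X\|^{s-1}$. ∎

The factor $\eta$ comes from the second sum in (2.5), where an error is multiplied on both sides. One product can be removed from Horner's method without creating such a term.

**Proposition 2.3.** *Every polynomial of degree $m\ge4$ has a $1$-stable scheme with $m-2$ products.*

*Proof.* Form $W=X\cdot X$ and $P_{m-2}=b_mW+b_{m-1}X+b_{m-2}I$. Then form $P_i=P_{i+1}X+b_iI$ for $i=m-3:-1:2$, and return $P_2W+b_1X+b_0I$. This takes $1+(m-4)+1$ products, whose sensitivities are $b_my^{m-2}+P_2(x)$, the monomials $y^i$, and $1$. Since $\|P_i\|\le\beta\mu$ and $\|X\|\le\mu$,

$$\operatorname{err}(X)\le2\beta\mu\|X\|^2+(m-4)\beta\|X\|\mu^2+\beta\mu\|X\|^2\le(m-1)\beta\|X\|\mu^2. \qquad∎$$

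**Remark 2.4.** In these schemes and in those of Section 5, an error in a linear combination is afterwards multiplied only on the right, by a power of $X$. Forming the linear combinations in precision $u$ therefore adds $O(u\beta\mu^2)$ to the error, with a constant depending on $m$.

### 2.1. A family of nonnormal matrices

Fix $q\ge1$ and $n\ge2q+2$. Let $J$ be the nilpotent upper Jordan block of order $q+1$. Let $Q$ be a real orthogonal matrix with $Q^Te_1=n^{-1/2}\mathbf 1$, where $\mathbf 1$ is the vector of ones. For real $\lambda,\lambda'$ and $M>0$, put

$$X_M=QTQ^T,\qquad T=(\lambda I+MJ)\oplus(\lambda'I+MJ)\oplus0 . \tag{2.6}$$

For an integer $i\ge0$ write $\bar i=\min(i,q)$.

**Lemma 2.5.** *Fix a scheme for $p$. For all $(\lambda,\lambda')$ outside the zero set of a nonzero polynomial, the following hold as $M\to\infty$.*

*(a) $\|X_M\|\asymp M$ and $\mu(X_M)=O(M^q)$.*

*(b) If $F_j$ and $G_j$ have degrees $a,d\ge1$ and the monomial $x^iy^l$ occurs in $S_j$, then for some $c>0$,*
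$$\operatorname{err}_j(X_M)\ge c\,M^{\bar a+\bar d+\bar i+\bar l}.$$

*(c) If $m\ge2q+1$, then $\mu(X_M)\asymp\|p(X_M)\|\asymp M^q$, $\|L_p(X_M)\|\asymp M^{2q}$, and $\kappa\asymp M^{q+1}$.*

*Proof.* For any polynomial $f$,

$$f(\lambda I+MJ)=\sum_{\nu=0}^q\frac{f^{(\nu)}(\lambda)}{\nu!}M^\nu J^\nu .$$

This gives (a), and the upper bounds on $\|p(X_M)\|$ and $\|L_p(X_M)\|$ in (c).

Let $\deg f=a\ge1$. The entry $f(X_M)_{11}=\mathbf 1^Tf(T)\mathbf 1/n$ is a polynomial in $M$ of degree at most $\bar a$. Its coefficient of $M^{\bar a}$ is

$$\frac{q+1-\bar a}{n\,\bar a!}\bigl(f^{(\bar a)}(\lambda)+f^{(\bar a)}(\lambda')\bigr). \tag{2.7}$$

Next let $x^iy^l$ occur in $S(x,y)$. We have $Q^TS(X_M;e_1e_1^T)Q=S(T;\mathbf 1\mathbf 1^T)/n$. Take the entry in row $q+1-\bar i$ of the first block row and column $\bar l+1$ of the second block column. It equals

$$\frac1n\sum_{\nu\le\bar i}\ \sum_{\nu'\le\bar l}\frac{\partial_x^\nu\partial_y^{\nu'}S(\lambda,\lambda')}{\nu!\,\nu'!}M^{\nu+\nu'},$$

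and its coefficient of $M^{\bar i+\bar l}$ is a nonzero multiple of

$$\partial_x^{\bar i}\partial_y^{\bar l}S(\lambda,\lambda'). \tag{2.8}$$

Both (2.7) and (2.8) are nonzero polynomials in $(\lambda,\lambda')$. We exclude the zeros of the finitely many that arise from $f=F_j,G_j,p$ and $S=S_j,\Delta p$.

Part (b) follows by taking $E=F_j(X_M)_{11}G_j(X_M)_{11}\,e_1e_1^T$ in the definition of $\operatorname{err}_j$. The lower bounds in (c) follow by taking $f=p$ and $S=\Delta p$, which contains $x^qy^{m-1-q}$, and using $\|p(X_M)\|\le\beta\mu$. ∎

The matrix $E$ in this proof comes from a relative error $\delta$ in a single scalar multiplication. The output is then a polynomial in $\delta$ of degree at most $2^k$. By Bernstein's inequality, the resulting lower bounds on the worst-case error hold for every $u$, and not only to first order, after multiplication by $2^{-k}$.

## 3. The number of products in a stable scheme

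Our main result is the following.

**Theorem 3.1.** *If a $t$-stable scheme with $k$ products evaluates a polynomial of degree $m$, then*

$$m\le t(k+2).$$

*It is enough that (2.3) hold for the real matrices of order $2t+4$ whose spectral radius is below some fixed positive number.*

The proof passes through an algebraic condition on the scheme.

> $(\mathrm P_t)$ Whenever $F_j$ and $G_j$ have degrees $a,d\ge1$ and $x^iy^l$ occurs in $S_j$, some two of the four numbers $a,d,i,l$ have sum at most $t$.

**Lemma 3.2.** *A scheme satisfying $(\mathrm P_t)$ has $m\le t(k+2)$.*

*Proof.* If $k\le1$ then $m\le2$. We may therefore assume $k\ge2$ and $m>4t$. We write $\Delta p$ as a sum with one term for each product, and compare ranks.

*The decomposition.* For a polynomial $f$, let $Df$ be the result of deleting the terms of degree greater than $t$ and then applying $\Delta$. The map $D$ is linear, and $Df=\Delta f$ if $\deg f\le t$. The total degree of $Df$ is less than $\min(t,\deg f)$. Put

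$$K_j=(DF_j)\,G_j(y)+F_j(x)\,DG_j-D(F_jG_j). \tag{3.1}$$

The product rule $\Delta(FG)=(\Delta F)G(y)+F(x)\Delta G$ shows that $R=\Delta-D$ satisfies

$$R1=Rx=0,\qquad RZ_j=(RF_j)\,G_j(y)+F_j(x)\,RG_j+K_j .$$

This is (2.1) with $\varepsilon_j=K_j$. Consequently

$$\Delta p-Dp=\sum_{j=1}^kS_jK_j. \tag{3.2}$$

*The left-hand side.* The rank of a polynomial in $x,y$ will mean the rank of its coefficient matrix. Let $\pi$ delete every monomial $x^iy^l$ with $\min(i,l)<2t$. This deletes rows and columns of the coefficient matrix, so it does not increase the rank.

We have $\pi Dp=0$. The coefficient matrix of $\pi\Delta p$ is $(b_{i+l+1})$ for $i,l=2t:m-1-2t$. It has $b_m$ on the antidiagonal and zeros below it, so its rank is $m-4t$.

*The right-hand side.* We claim that $\pi(S_jK_j)$ has rank at most $t$, and vanishes for $j=1$ and $j=k$.

If a factor is constant, or if the degrees $a,d$ of $F_j,G_j$ satisfy $a+d\le t$, then $K_j=0$. Otherwise we may assume $1\le a\le d$ and $a+d>t$, because (3.1) is symmetric under exchanging $(F_j,x)$ with $(G_j,y)$. By $(\mathrm P_t)$, each monomial $x^iy^l$ of $S_j$ satisfies

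$$i+l\le t,\qquad\text{or}\qquad i+a\le t,\qquad\text{or}\qquad l+a\le t .$$

Multiply this monomial by each of the three terms in (3.1).

- The polynomial $x^iy^lD(F_jG_j)$ is deleted by $\pi$, since $\min(i,l)\le t$.
- The polynomial $x^iy^lF_j(x)DG_j$ has degree less than $2t$ in $y$ if $l\le t$. Otherwise $i+a\le t$, and it has degree less than $2t$ in $x$. In both cases it is deleted.
- The polynomial $x^iy^l(DF_j)G_j(y)$ is deleted if $i\le t$. Otherwise $l+a\le t$, so $y^lDF_j$ has degree less than $t$ in $y$.

It follows that

$$\pi(S_jK_j)=\pi\Bigl(\sum_{\nu=0}^{t-1}f_\nu(x)\,y^\nu G_j(y)\Bigr)$$

for some polynomials $f_\nu$, and this has rank at most $t$. For $j=1$ we have $\deg G_1\le1$, so the expression vanishes. For $j=k$ the sensitivity is constant, so $i=0$ and all three terms are deleted. This proves the claim.

Applying $\pi$ to (3.2) now gives $m-4t\le t(k-2)$. ∎

*Proof of Theorem 3.1.* It suffices to verify $(\mathrm P_t)$. Suppose it fails for product $j$. Let $n_1\le n_2$ be the two smallest of the corresponding numbers $a,d,i,l$, so that $n_1+n_2\ge t+1$. Take $q=\min(n_2,t+1)$ and $n=2t+4$ in (2.6), with $\lambda,\lambda'$ as small as required.

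The exponent in Lemma 2.5(b) is $\min(n_1,q)+3q$. Whether $q=n_2$ or $q=t+1$, this is at least $2q+t+1$. But $\|X_M\|^t\mu(X_M)^2=O(M^{2q+t})$, which contradicts (2.3). ∎

The case $t=1$, together with Proposition 2.3, gives an exact count.

**Corollary 3.3.** *For every polynomial of degree $m\ge4$, the least number of products in a $1$-stable scheme is $m-2$. No scheme with fewer products is forward stable, even on real $6\times6$ matrices.*

Theorem 3.1 also shows that the PS method uses at most $s+1$ more products than any other $s$-stable scheme for the same polynomial. For $s=\lceil\sqrt m\rceil$, every $s$-stable scheme needs more than $\sqrt m-3$ products, even for $x^m$. As another example, the scheme of degree $18$ with $5$ products in [3] is not $2$-stable.

The loss can also be expressed through the condition number.

**Corollary 3.4.** *Let $q\ge2$ be an integer, and let a scheme with $k$ products evaluate a polynomial of degree $m>(2q-2)(k+2)$. For the matrices of Lemma 2.5 we have $\kappa\to\infty$, and there are a product $j$ and constants $c,c'>0$ such that, for large $M$,*

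$$\operatorname{err}_j(X_M)\ge cM^{3q},\qquad \frac{\operatorname{err}_j(X_M)}{\|p(X_M)\|}\ge c'\kappa^{\,2-2/(q+1)} .$$

*Proof.* By Lemma 3.2, condition $(\mathrm P_{2q-2})$ fails. For some product and monomial, the two smallest of $a,d,i,l$ then have sum at least $2q-1$. Hence three of the four numbers are at least $q$, and Lemma 2.5(b) gives the first bound. Since $k\ge1$, we have $m>6q-6\ge2q+1$, so Lemma 2.5(c) gives the second. ∎

On the same matrices, Theorem 2.2 bounds the relative error of the PS method by $O(M^{2q+1}u)=O(\kappa^2u)$, and that of Horner's method by $O(\kappa u)$. The limiting exponent $2$ therefore cannot be raised on this family.

One pair $(\lambda,\lambda')$ serves any finite list of schemes. An algorithm that inspects $X$ and chooses among finitely many schemes satisfying the hypothesis of Corollary 3.4 is thus subject to the same lower bound.

## 4. Taylor approximants to the matrix exponential

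Let $b_i=1/i!$ and $s\ge2$. The decay of the coefficients delays the instability. Indeed $\beta\ge2$ and

$$\beta_*=\sum_{l=s}^m\frac{\lfloor l/s\rfloor}{l!}\le\frac1s\sum_{l\ge s-1}\frac1{l!}\le\frac2{s!},$$

so (2.4) yields

$$\operatorname{err}(X)\le s\beta\Bigl(1+\frac\eta{s!}\Bigr)\|X\|\mu^2. \tag{4.1}$$

The PS method therefore obeys Horner's bound with a small constant as long as $\eta\le s!$. This includes the range $\|X\|\le s/\mathrm e$ analysed in [13].

The algorithms of [5], [13] accept a wider class of matrices. The scaling is chosen from

$$\alpha_m(X)=\max\bigl(\|X^{d}\|^{1/d},\|X^{d+1}\|^{1/(d+1)}\bigr),\qquad d=\bigl\lfloor(1+\sqrt{4m+5})/2\bigr\rfloor,$$

and the use of low precisions in [13] is based on the smallness of $\tau_i=\|B_i\|\|Y\|/\|B_{i-1}\|$. The next result shows that neither condition prevents instability. It uses an orthogonal transform of a $2\times2$ triangular matrix of the kind considered in [13, sect. 3.2].

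**Proposition 4.1.** *Let $m\ge5$, $s=\lceil\sqrt m\rceil$, $0<\lambda\le1\le M$, and*

$$X=\lambda I+MN,\qquad N=\begin{bmatrix}1&-1\\1&-1\end{bmatrix}.$$

*Then the scheme (1.1) for the Taylor approximant satisfies*

$$\frac{\operatorname{err}(X)}{\|p(X)\|+\|X\|\|L_p(X)\|}\ge\frac{(s-2)\lambda^{s-3}M}{40\,(s+1)!}. \tag{4.2}$$

*If $M=\lambda^{5/2-s}$ and $\lambda\to0$, this ratio tends to infinity, while $\alpha_m(X)\to0$ and $\tau_i\to0$ for $i=1:r$.*

*Proof.* Since $N^2=0$, every polynomial $S(x,y)$ satisfies

$$S(X;E)=S\,E+M\bigl(\partial_xS\,NE+\partial_yS\,EN\bigr)+M^2\,\partial_x\partial_yS\,NEN, \tag{4.3}$$

where $S$ and its derivatives on the right are evaluated at $(\lambda,\lambda)$.

Let $S$ be the sensitivity (2.5) of the product $X_{s-1}=X_{s-2}X$. Its coefficients are nonnegative and it contains the term $\varphi_1(x)y$, so $\partial_x\partial_yS\ge1/(s+1)!$. Take $E=(X^{s-2})_{11}X_{11}e_1e_1^T$, whose nonzero entry is at least $(s-2)\lambda^{s-3}M^2$. All terms in the $(1,1)$ entry of (4.3) are nonnegative. Hence

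$$\operatorname{err}(X)\ge(s-2)\lambda^{s-3}M^4/(s+1)!.$$

For $S=\Delta p$, the four scalars in (4.3) are $p'$, $p''/2$, $p''/2$, and $p'''/6$ at $\lambda$. As $\|N\|=2$, we obtain $\|L_p(X)\|\le\mathrm e(1+2M+2M^2/3)$. Also $\|X\|\le3M$ and $\|p(X)\|\le3\mathrm eM$. The denominator in (4.2) is thus at most $14\mathrm eM^3<40M^3$, which proves (4.2).

For $M=\lambda^{5/2-s}$, the right-hand side of (4.2) is a positive multiple of $\lambda^{-1/2}$. For each fixed $j\ge s-1$,

$$\|X^j\|\le\lambda^j+2j\lambda^{j-1}M=O(\lambda^{1/2}).$$

Since $d\ge\lfloor\sqrt m\rfloor\ge s-1$, both $\alpha_m(X)$ and $\|Y\|$ tend to zero. Finally $\|B_i\|=O(M)$ and $\|B_{i-1}\|\asymp M$, so $\tau_i\to0$. ∎

The error in this example is committed in forming the powers, which [13] does in the working precision. There is no conflict with [13, Thm. 2.1], where the accuracy of $Y$ and the $B_i$ is a hypothesis. By (4.1), Horner's bound can be substantially exceeded only when a stored power has norm well above $s!$.

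## 5. Mixed-precision algorithms for general polynomials of matrices

By (2.2) and Corollary 3.3, no bounded number of guard digits gives Horner's bound to a scheme with fewer than $m-2$ products. The number must depend on $X$, and Theorem 2.2 shows how to choose it.

**Algorithm 1.** *Paterson–Stockmeyer scheme with guard digits.* The inputs are $X$, the coefficients $b_i$, the parameter $s$, the unit roundoff $u$, and any bound $\bar\eta\ge\eta$.

1. Set $u_*=u/(1+\bar\eta\beta_*/\beta)$ and $u_i=u\beta/(\bar\eta\beta_i)$ for $i=1:r$.
2. Form $X_j=X_{j-1}X$ for $j=2:s$ in precision $u_*$, and set $Y=X_s$.
3. Set $P=B_r$.
4. For $i=r:-1:1$, form $PY$ in precision $u_i$ and set $P\leftarrow B_{i-1}+PY$.
5. Return $\widehat p=P$.

**Theorem 5.1.** *For every $X$, the output of Algorithm 1 satisfies*

$$\|\widehat p-p(X)\|\le(n+2)(s-1+r)\,\beta\,u\,\|X\|\mu^2+O(u^2).$$

*Proof.* By Theorem 2.2, the contribution of each product to $\operatorname{err}(X)$, multiplied by its unit roundoff, is at most $\beta u\|X\|\mu^2$. Now apply (2.2). ∎

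When the coefficients decay, the $u_i$ increase rapidly with $i$, and they exceed $u$ once $\beta_i<\beta/\bar\eta$. The inner products of the Horner recurrence are then done in low precision, following the idea of [13]. The powers receive $\log_{10}(1+\bar\eta\beta_*/\beta)$ guard digits, which is at most $\log_{10}(1+\bar\eta/s!)$ for the exponential.

With $\bar\eta=\eta$, no product receives more than $\log_{10}\mu+O(1)$ guard digits. This is close to necessary. In the setting of Corollary 3.4, Horner's bound is $O(uM^{2q+1})$, so meeting it forces $u_j=O(uM^{1-q})$ for some product $j$. That product needs $(1-1/q)\log_{10}\mu-O(1)$ guard digits.

### 5.1. The number of products in extended precision

For $s\approx\sqrt m$, Algorithm 1 may raise the precision of order $\sqrt m$ products. This number can be reduced at the price of more products in the working precision.

**Proposition 5.2.** *For every $p$ and $1\le s\le m$, there is a scheme with at most $s+2r+2\log_2s$ products whose first-order error is $O(u\|X\|\mu^2)$ for $\|X\|\ge1$. At most $r+2\log_2s$ of its products use precision $u/\mu^2$, and the others use precision $u$.*

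*Proof.* In precision $u/\mu^2$, compute $Y=X^s$ by binary powering, and then $Y^2,\dots,Y^r$. The factors and sensitivities of these products have degree at most $m$, so each product has $\operatorname{err}_j(X)=O(\mu^4)$.

Separately, in precision $u$, form $X_j=X_{j-1}X$ for $j=2:s-1$, assemble the $B_i$, and compute $\sum_iB_iY^i$. The sensitivity of $X_{j-1}X$ is now only the first sum in (2.5), so this product contributes at most $\beta\|X\|\mu^2$. The products $B_iY^i$ have sensitivity $1$ and together contribute at most $\beta\mu^2$. Now apply (2.2). ∎

For $\sqrt m\le s\le m/\log m$, this scheme has $O(s)$ products, of which $O(m/s)$ are in extended precision. For almost all polynomials this trade-off is optimal up to a constant factor.

**Theorem 5.3.** *For each $m$ there is a proper algebraic subset $\mathcal V_m\subset\mathbb C^{m+1}$ with the following property. Let $(b_0,\dots,b_m)\notin\mathcal V_m$, and let a scheme with $k$ products evaluate $p$. Then the scheme has*

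$$h>\frac m{90k+60}-\frac12$$

*products each of which satisfies*

$$\operatorname{err}_j(X_M)\ge c\,M\,\|X_M\|\,\mu(X_M)^2$$

*for some $c>0$ and all large $M$. Here $X_M$ are the $6\times6$ matrices of Lemma 2.5 with $q=2$.*

To meet Horner's bound at $X_M$, all $h$ of these products need $\log_{10}M-O(1)$ guard digits, however the precisions are chosen. The exceptional set has measure zero among real polynomials as well as complex ones. It cannot be omitted, since binary powering evaluates $x^m$ with $O(\log m)$ products in all.

## 6. Conclusions

Horner's method and the PS method share a classical error bound, but they behave differently at highly nonnormal matrices. No redesign of the scheme removes the difference: in fixed precision, Horner's bound requires $m-2$ products for every polynomial of degree $m\ge4$. Mixed precision recovers that bound with about $2\sqrt m$ products. For a generic polynomial, any scheme with $O(\sqrt m)$ products must raise the precision of a fixed proportion of them to do so.

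The lower bounds concern the worst rounding errors that the standard model permits, and their constants depend on the scheme. We have not carried out numerical experiments and make no claim about typical errors or running times. The bounds do not cover methods that use inverses, similarity transformations, or splitting of matrix entries. It remains open whether the conclusion of Theorem 5.3 holds for the Taylor approximants of the exponential.

## Appendix A. Proof of Theorem 5.3

Call product $j$ *tame* if one of the polynomials $F_j(x)$, $G_j(x)$, $S_j(x,x)$ has degree at most $1$, the zero polynomial included. If a product is not tame, both factors have degree at least $2$, and $S_j$ contains a monomial $x^iy^l$ with $i+l\ge2$. Lemma 2.5 with $q=2$ then gives $\operatorname{err}_j(X_M)\ge cM^6$, whereas $\|X_M\|\mu(X_M)^2=O(M^5)$.

It therefore suffices to prove the following claim.

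> The polynomials of degree at most $m$ that are evaluated by schemes with $k$ products, $h$ of them not tame, lie in an algebraic set of dimension at most $15(2h+1)(3k+2)$.

Indeed, let $\mathcal V_m$ be the union of these sets over the finitely many pairs $(h,k)$ for which the stated dimension is at most $m$. Outside $\mathcal V_m$, every scheme has $15(2h+1)(3k+2)>m$, which is the required inequality.

Fix $k$ and a set $\mathcal H$ of $h$ indices. For each $j\notin\mathcal H$, fix which of the three polynomials is to have degree at most $1$. There are finitely many such choices. The vectors $\theta$ of scalars of the schemes that satisfy these conditions and $\deg p\le m$ form an algebraic set. Let $\Theta$ be one of its irreducible components.

In characteristic zero, the dimension of the closure of the image of $\theta\mapsto p$ is at most the rank of its differential at a general point of $\Theta$ [6, Prop. III.10.6]. We bound this rank in four steps.

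**Step 1: $p$ is a stationary value.** Regard the factors and the output as affine forms $F_j(x,z)$, $G_j(x,z)$, $P(x,z)$, where the variable $z_j$ stands for $Z_j$. The usual Lagrangian

$$P(x,z)+\sum_{j=1}^kw_j\bigl(F_j(x,z)G_j(x,z)-z_j\bigr)$$

is stationary in $(z,w)$ at $z_j=Z_j(x)$, $w_j=S_j(x,x)$, with value $p(x)$. Stationarity in $w$ is the definition of the scheme. Stationarity in $z$ is the transpose of the triangular system (2.1) at $y=x$.

For $j\notin\mathcal H$, write the cubic term $w_jF_jG_j$ as $\ell_1\ell_2\ell_3$, where the value of $\ell_3$ at this point is a polynomial $c_j(x)$ of degree at most $1$. Replace the term by

$$c_j(x)\,\ell_1\ell_2+v_j\bigl(\ell_3-c_j(x)\bigr),$$

with a new variable $v_j$. When $v_j$ is given the value of $\ell_1\ell_2$, the new term has the same value and the same gradient in $(z,w)$ as the old one. Its derivative in $v_j$ is zero.

We obtain a function

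$$\Lambda(x,\xi)=\Lambda_2(x,\xi)+\sum_{j\in\mathcal H}w_jF_jG_j$$

of $x$ and at most $3k$ variables $\xi=(z,w,v)$, with a stationary point $\xi^0(x)$ of value $p(x)$. Here $\Lambda_2$ is a linear combination of terms $ff'$ and $xff'$ with $f,f'\in\{1,x,\xi_1,\xi_2,\dots\}$. All coefficients are polynomials in $\theta$.

**Step 2: choice of a stationary point.** Let $\mathcal G$ be the span of $1,x,x^2$ and of the values at $\xi^0(x)$ of

$$w_j,\quad F_j,\quad G_j,\quad w_jF_j,\quad w_jG_j,\quad F_jG_j,\qquad j\in\mathcal H .$$

Then $\dim\mathcal G\le6h+3$. Impose on $\xi$ the conditions that $\nabla_\xi\Lambda_2$, and the forms $w_j,F_j,G_j$ for $j\in\mathcal H$, take the same values as at $\xi^0$. At $\xi^0$ the gradient of $\Lambda_2$ is minus the gradient of the remaining cubic terms. The conditions therefore form a consistent linear system

$$(A_0+xA_1)\,\xi=g(x), \tag{A.1}$$

where $A_0$ and $A_1$ do not depend on $x$ and the entries of $g$ lie in $\mathcal G$.

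The gradient of $w_jF_jG_j$ is determined by the values of its three factors. Hence every solution of (A.1) is stationary for $\Lambda$. The solutions form an affine space, so $\Lambda$ has the constant value $p(x)$ on them.

Choose a maximal nonsingular submatrix $A_0'+xA_1'$ of $A_0+xA_1$ over the field of rational functions on $\Theta\times\mathbb C$. Setting the other unknowns to zero gives a solution $\xi^*$ of (A.1), rational in $(\theta,x)$. Its remaining part $\zeta$ satisfies

$$(A_0'+xA_1')\,\zeta=\tilde g, \tag{A.2}$$

where $\tilde g$ is a subvector of $g$.

**Step 3: the differential.** Fix a general point $\theta\in\Theta$. Let $U$ be the complex span of $1$, $x$, and the entries of $\xi^*$, regarded as rational functions of $x$. Then $\dim U\le3k+2$.

Differentiate $p(x)=\Lambda(x,\xi^*)$ along a tangent vector to $\Theta$. By stationarity, only the derivatives of the coefficients of $\Lambda$ contribute. A cubic term contributes $(w_jG_j)\dot F_j+(w_jF_j)\dot G_j$, where the bracketed factors lie in $\mathcal G$ and the dotted forms, evaluated at $\xi^*$, lie in $U$. Thus

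$$\dot p\in U\cdot U+x\,U\cdot U+\mathcal G\cdot U, \tag{A.3}$$

where a product of spaces denotes the span of the products of their elements.

**Step 4: the space $U\cdot U$ is small.** Choose $x_0$ such that $A'=A_0'+x_0A_1'$ is nonsingular, and put $\rho=1/(x-x_0)$. From (A.2),

$$\rho\,\zeta=(A')^{-1}(\rho\,\tilde g-A_1'\zeta).$$

Since $1,x\in\mathcal G$, it follows that $\rho U\subset U+\rho\,\mathcal G$. The subspace $U_1=\{f\in U:\rho f\in U\}$ therefore has codimension at most $6h+3$ in $U$.

Consider the linear map

$$U_1\otimes U_1\to U\otimes U,\qquad f\otimes f'\mapsto\rho f\otimes f'-f\otimes\rho f'.$$

When tensors are viewed as rational functions of $x$ and $y$, this is multiplication by $\rho(x)-\rho(y)$, so it is injective. Its image lies in the kernel of the multiplication map $U\otimes U\to U\cdot U$. Hence

$$\dim(U\cdot U)\le(\dim U)^2-(\dim U_1)^2\le2(6h+3)(3k+2).$$

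By (A.3), the differential has rank at most $5(6h+3)(3k+2)=15(2h+1)(3k+2)$. This proves the claim. ∎
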